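\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bbm}

\newcommand{\cX}{{\mathcal X}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\hr}{{\mathcal H}}
\newcommand{\bfS}{{\mathbf S}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\eins}{{\mathbbm 1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\med}{\mathrm{med}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Entanglement Cost of Interactive State Merging for Arbitrarily Varying Quantum Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

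\begin{abstract}
A compound quantum source can be merged at optimal entanglement cost with one classical message. We show that for an arbitrarily varying quantum source (AVQS), no fixed number of messages suffices in general. We construct an AVQS of 75 orthogonal pure product states on $\mathbb C^9\otimes\mathbb C^9$ whose asymptotic net entanglement cost with $r$ messages is $2^{-\Theta(r)}$, and which needs no entanglement if the number of messages grows with the blocklength. For an AVQS generated by an orthonormal product basis, we prove that the cost with $r$ messages vanishes exactly when a single output can be identified with $r$ messages, without error and without entanglement. Its cost under unrestricted interaction vanishes exactly when this is possible for some $r$. The lower bounds allow any amount of borrowed maximal entanglement and any finite classical communication rate.
\end{abstract}

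\section{Introduction}
In quantum state merging, a sender $A$ hands her part of a bipartite source to a receiver $B$ by local operations and classical communication (LOCC). The cost is the net amount of maximal entanglement consumed. For a known memoryless source, the optimal rate is the conditional entropy. One message from $A$ to $B$ achieves it, while the converse covers two-way protocols \cite{how}. One message also suffices for compound sources, where the cost is the supremum of the conditional entropies \cite{bbj,bj}. One-way protocols have since been extended to large classes of correlated sources \cite{datta,bl}, and related one-way compression problems for ensembles are treated in \cite{kw}.

Boche and Jan\ss en \cite{bj,bjlong} considered merging of an arbitrarily varying quantum source (AVQS), where an adversary selects each output from a set $\cX$. They found that the one-way cost can fall below that of the compound source $\conv(\cX)$. In their example, the sender reads off the adversary's choice by a local measurement. This suggests looking at sources where the parties can read the choice only together, and asking how many messages optimal merging of an AVQS requires.

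In this work, we show that the number can be infinite. Theorem~\ref{th:main} gives one fixed AVQS whose cost is positive for every fixed number $r$ of messages and tends to zero exponentially in $r$. Its generating states are orthogonal product states which do not span the whole space. For complete product bases this behaviour is impossible, and Theorem~\ref{th:bases} gives a single-letter criterion for vanishing cost, both for each $r$ and for unrestricted interaction. It follows that for every $r\ge2$, allowing $r$ messages instead of $r-1$ can lower the cost from an arbitrarily large value to zero. We do not determine the exact values of the positive costs.

The closest earlier result on merging is due to Yamasaki and Murao \cite{ym}. They found a state whose one-shot merging costs one ebit with one-way communication and none with two-way communication. That difference disappears for many copies. An asymptotic difference between two and three rounds is known for the implementation of certain two-qubit gates \cite{wsm}. For single copies and without entanglement assistance, there are product bases which LOCC cannot discriminate \cite{bennett,clmo} and product bases which require many rounds \cite{xd}. If a complete product basis can be discriminated with arbitrarily small error, it can be discriminated exactly in finitely many rounds \cite{kkb}. State transformations which need many, or infinitely many, rounds appear in \cite{ch,chitambar}. These single-copy statements do not bound an asymptotic cost, since a protocol of rate zero may act jointly on all outputs, spend sublinearly many ebits, and borrow many more.

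Our lower bounds adapt tools from communication complexity. Conditioning on a decomposition into product distributions comes from \cite{bjks}, quantum cut-and-paste arguments from \cite{jrs}, and the order of conditioning in Section~\ref{sect:bases} from \cite{br}. Measuring reference systems before applying the chain rule follows \cite{bh}. The stopping argument in Section~\ref{sect:bases} goes back to \cite{bennett,kkb,clmo}. The source in Section~\ref{sect:main} is modelled on the bi-martingales of Aumann and Hart \cite{ah} which terminate almost surely but not in bounded time.

\section{Notation and conventions}
Hilbert spaces have finite dimension, and logarithms are to base two. For a subspace $U$, we write $\cL(U)$ for its operators, $P_U$ for its projection, $\pi_U$ for its maximally mixed state and $\phi_U$ for a purification of $\pi_U$. A product vector $x\otimes y$ is abbreviated $xy$. For a state $\tau$ on $\hr_A\otimes\hr_B$ we set
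\[
 \tau[X,Y]:=\tr\,\tau(X\otimes Y).
\]
An operator is separable if it is a sum of tensor products of positive operators. For sequences we use $Z^l=(Z_1,\dots,Z_l)$, $Z^{<i}=(Z_1,\dots,Z_{i-1})$, and so on.

Besides standard entropy inequalities, including Pinsker's, we use three facts.
\begin{itemize}
\item[(F1)] A unit vector of Schmidt rank $n$ passes the test for a maximally entangled state of Schmidt rank $K$ on local subsystems with probability at most $n/K$ \cite{th}.
\item[(F2)] For vectors $\chi,\chi'\in\cA\otimes\cB$, there is a unitary $O$ on $\cA$ with
\[
 \|\chi-O\chi'\|^2\le\big\|\tr_\cA(|\chi\rangle\langle\chi|-|\chi'\rangle\langle\chi'|)\big\|_1 .
\]
This combines Uhlmann's theorem with the Powers--St\o rmer inequality.
\item[(F3)] Let $h,\Delta\ge0$ be continuous semialgebraic functions on a compact semialgebraic set. If $h$ vanishes wherever $\Delta$ does, then $h\le c\Delta^\gamma$ for some $c<\infty$ and $\gamma\in(0,1]$. This is the \L ojasiewicz inequality \cite[Cor.~2.6.7]{bcr}.
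\end{itemize}

\section{Basic definitions}
An \emph{$r$-message LOCC} consists of $r$ turns, at which the parties are active alternately, with $A$ active at turn $r$. The active party applies a local instrument with finitely many outcomes, chosen according to the earlier messages, and announces the outcome. Messages may be empty. Finally, both parties apply local channels depending on the transcript.

An \emph{$(l,k_l,D_l)$ merging with $r$ messages} is such a channel $\cM_l$ with at most $D_l$ transcripts. It acts on $l$ source outputs and a maximally entangled state $\phi_0$ of Schmidt rank $K_0$. Its aim is to reproduce the outputs at $B$ and to return a maximally entangled state $\phi_1$ of Schmidt rank $K_1$, where $k_l=K_0/K_1$. The merging fidelity $F_m(\rho,\cM_l)$ is the overlap of $(\cM_l\otimes\mathrm{id})(\phi_0\otimes\psi)$ with $\phi_1\otimes\psi'$. Here $\psi$ purifies $\rho$, and $\psi'$ is the same state with both source parts held by $B$.

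\begin{definition}
Let $\cX=\{\rho_s\}_{s\in\bfS}$ and $\rho_{s^l}:=\rho_{s_1}\otimes\dots\otimes\rho_{s_l}$. The \emph{$r$-message merging cost} $C^{AV}_{m,r}(\cX)$ is the infimum of all $R_q$ for which there are $(l,k_l,D_l)$ mergings $\cM_l$ with $r$ messages such that
\begin{enumerate}
\item $\epsilon_l:=1-\inf_{s^l}F_m(\rho_{s^l},\cM_l)$ tends to zero,
\item $\limsup_l\frac1l\log k_l\le R_q$,
\item $\limsup_l\frac1l\log D_l<\infty$.
\end{enumerate}
If the number of messages may depend on $l$, the infimum is denoted $C^{AV}_{m,\leftrightarrow}(\cX)$.
\end{definition}
The costs are nonincreasing in $r$, and $r=1$ gives the one-way cost of \cite{bj}. No bound is imposed on $K_0$ itself.

\begin{definition}
A \emph{product source} is a set $\cX=\{\psi_s\}_{s\in\bfS}$ of $N$ mutually orthogonal pure product states. We write $\bar\rho:=\frac1N\sum_s\psi_s$. The source is \emph{$r$-identifiable} if some $r$-message LOCC on one output, without shared entanglement, lets $B$ determine $s$ with certainty. A subspace $U\otimes V$ is a \emph{rectangle} of $\cX$ if $\bar\rho-\gamma P_U\otimes P_V$ is separable for some $\gamma>0$.
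\end{definition}
For a product source, (F1) gives $k_l\ge1-\epsilon_l$, so all costs are nonnegative. If the source is $r$-identifiable, then $C^{AV}_{m,r}(\cX)=0$, because $B$ can prepare each state once he knows it.

\section{Reduction to a Single Source Output}\label{sect:reduction}
In an LOCC measurement without entanglement, the POVM element of each partial transcript is a product operator, and a message changes only the factor of its sender. In this section, we show that a merging of small cost yields a martingale of single-output states which has these properties approximately on rectangles.

We let $B$ be active at an additional turn $r+1$. Fix a finite family $\cR$ of rectangles, and consider the following relations for states $\tau_0,\dots,\tau_{r+1}$. In the first two, $U\otimes V\in\cR$, and $X,X'\in\cL(U)$ and $Y,Y'\in\cL(V)$ have norm at most one:
\begin{align}
 \tau_t[X',Y']\,\tau_t[X,Y]&=\tau_t[X,Y']\,\tau_t[X',Y],\label{R1}\\
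 \tau_{t-1}[X',Y']\,\tau_t[X,Y]&=
 \begin{cases}
  \tau_{t-1}[X',Y]\,\tau_t[X,Y']&\text{if $A$ is active at turn $t$},\\
  \tau_{t-1}[X,Y']\,\tau_t[X',Y]&\text{if $B$ is active at turn $t$}.
 \end{cases}\label{R2}
\end{align}
The third concerns two distinct members $u^+v^+$ and $u^-v^-$ of $\cX$, and unit vectors $x,y$ such that
\begin{align}
 \mathrm{span}(u^+,x)\otimes\mathrm{span}(v^+,y),\qquad
 \mathrm{span}(u^-,x)\otimes\mathrm{span}(v^-,y),\qquad
 \mathbb Cx\otimes\mathrm{span}(v^+,v^-,y)\label{three}
\end{align}
belong to $\cR$. It reads
\begin{align}
 \langle xy|\tau_t|xy\rangle\,\langle xv^+|\tau_t|xv^-\rangle\,\langle u^+y|\tau_t|u^-y\rangle=0.\label{R3}
\end{align}

\begin{proposition}\label{prop}
Let $\cX$ be a product source. There is a constant $c$, depending only on $\cX$ and $\cR$, with the following property. If
\[
 2(r+2)\,C^{AV}_{m,r}(\cX)<\eta\le1,
\]
there is a martingale $\tau_0,\dots,\tau_{r+1}$ in $\conv(\cX)$, defined on a finite probability space, such that
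\begin{enumerate}
\item $\tau_0$ is constant, $\|\tau_0-\bar\rho\|_1\le2\sqrt\eta$, and $\tau_{r+1}\in\cX$,
\item in each instance of (\ref{R1}), (\ref{R2}) and (\ref{R3}), the expected absolute difference of the two sides is at most $c\eta^{1/4}$.
\end{enumerate}
\end{proposition}

We first bound the entanglement lost during a protocol. Take a sequence of mergings achieving $R_q$. At turn $r+1$, let $B$ measure each reproduced output with the projections $\psi_s$, adding their orthogonal complement to one of them, and announce the results. There are now at most $D_l':=N^lD_l$ transcripts. The results are correct with probability at least $1-\epsilon_l$, and the test for $\phi_1$ is unaffected.

We dilate all local operations and leave the environments with the parties. Given the messages $M^t$, the protocol up to turn $t$ then acts as a tensor product of two contractions. Put
\[
 \Lambda_l:=\log(l^2k_l)+(\epsilon_l+2/l)\log D_l'+1,
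 \qquad\text{so that}\qquad \limsup_l\Lambda_l/l\le R_q .
\]
We take $l$ large enough that $l^2k_l\ge1$.

\begin{lemma}\label{lem:budget}
Run the protocol on a random pure product input $a\otimes b$, where each factor may include a reference system counted to that party's side. Suppose the average state of the source systems is $\bar\rho^{\otimes l}$. Let $E_t$ be the entropy of entanglement between the sides after turn $t$, averaged over the input and $M^t$. Then
\[
 \log K_0=E_0\ge E_1\ge\dots\ge E_{r+1}\ge\log K_0-\Lambda_l .
\]
\end{lemma}
\begin{proof}
The difference $E_{t-1}-E_t$ is the mutual information between $M_t$ and the passive side, given the input and $M^{t-1}$. Hence it is nonnegative.

Fix an input and a complete transcript of conditional probability $p>0$. The final vector is obtained from $\phi_0$ by two local contractions and division by $\sqrt p$. Its squared Schmidt coefficients therefore satisfy $\lambda_j\le1/(K_0p)$. Let $w$ be the sum of those $\lambda_j$ which exceed $l^2/K_1$. There are at most $K_1/l^2$ of them. If the vector passes the test for $\phi_1$ with probability $F$, then (F1) and the triangle inequality give $\sqrt F\le1/l+\sqrt{1-w}$. Thus $w\le1-F+2/l$, and $\bbE w\le\epsilon_l+2/l$. Moreover,
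\[
 \sum_j\lambda_j\log(K_0\lambda_j)\le\log(l^2k_l)+w\log\frac1p
 \le\log(l^2k_l)+w\log D_l'+\log\Big(1+\frac1{D_l'p}\Big).
\]
The left side has mean $\log K_0-E_{r+1}$. The last term has mean at most one, by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Choose an achievable $R_q$ with $2(r+2)R_q<\eta$. Below, $c$ denotes constants depending only on $\cX$ and $\cR$.

\emph{Choice of a position.} By the definition of rectangles, there is a finite decomposition
\[
 \bar\rho=\sum_\vartheta q(\vartheta)\,\pi_{U_\vartheta}\otimes\pi_{V_\vartheta}
\]
in which every member of $\cR$ has positive weight and the remaining terms are pure. Draw $\Theta_1,\dots,\Theta_l$ independently from $q$. At position $i$, supply $\phi_{U_{\Theta_i}}\otimes\phi_{V_{\Theta_i}}$, with references $R_i$ on $A$'s side and $R_i'$ on $B$'s side.

For each $\vartheta$, fix finite informationally complete rank-one measurements on the two references, and call their outcomes at position $i$ $Z_i$ and $W_i$. Measuring $R_i$ amounts to supplying a random pure state from an ensemble which spans $\cL(U_{\Theta_i})$, and likewise for $R_i'$. Let $A_t,B_t$ be the systems held by the parties after turn $t$.

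Given $M^t$ and $\Theta^l$, the state of $B_tR'^l$ is supported on the image of $B$'s half of $\phi_0$ under a fixed linear map. Its entropy is thus at most $\log K_0$. Given $Z^l$ in addition, the input is a pure product vector, and Lemma~\ref{lem:budget} bounds the mean entropy from below. Consequently,
\begin{align}
 I(Z^l;B_tR'^l\,|\,M^t\Theta^l)\le\Lambda_l.\label{info}
\end{align}
Put $G_i:=(\Theta^{\neq i},Z^{<i},W^{<i})$. The chain rule and data processing give
\[
 \sum_i I(Z_i;B_tR'^{\ge i}\,|\,M^t\Theta_iG_i)
 \le\sum_i I(Z_i;B_tR'^{\ge i}W^{<i}\,|\,M^t\Theta^lZ^{<i})\le\Lambda_l .
\]
The same bound holds for $\sum_iI(W_i;A_tR^{\ge i}|M^t\Theta_iG_i)$.

For each $i$ and each value of $G_i$, add these two informations over $t=0,\dots,r+1$. Add also the probability that $B$ announces a wrong label at position $i$ when a uniformly chosen $\psi_s$ is supplied there. Averaged over $G_i$, the other positions are in the state $\bar\rho^{\otimes(l-1)}$. The average of the total over $i$ and $G_i$ is therefore at most $2(r+2)\Lambda_l/l+\epsilon_l$. We fix a large $l$, a position $i$ and a value of $G_i$ for which the total is at most $\eta$.

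\emph{The martingale.} The other positions, together with the references of positions beyond $i$, are now in a fixed pure product state. Write $\cA=A_tR^{>i}$ and $\cB=B_tR'^{>i}$. A partial transcript $m$ defines a linear map from the input space at position $i$ to $\cA\otimes\cB$. Let $\mu(m)$ be the probability of $m$ on input $\bar\rho$. All expectations below refer to $\mu$.

For $\mu(m)>0$, restrict the map to the support of $\bar\rho$, which contains all rectangles, and divide it by $\sqrt{N\mu(m)}$. Call the result $\Psi$. Then $\sigma_t:=\Psi^*\Psi$ is a state, and $(\sigma_t)$ is a martingale with $\sigma_0=\bar\rho$.

Let $\hat s$ be the label announced at position $i$. The success probability is $\bbE\,\tr(\sigma_{r+1}\psi_{\hat s})\ge1-\eta$, so $\bbE\|\sigma_{r+1}-\psi_{\hat s}\|_1\le2\sqrt\eta$. We define $\tau_t:=\bbE[\psi_{\hat s}|M^t]$. By convexity,
\begin{align}
 \bbE\|\sigma_t-\tau_t\|_1\le2\sqrt\eta.\label{diag}
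\end{align}
This proves the first assertion, and it suffices to prove the second for $\sigma_t$.

\emph{Relations (\ref{R1}) and (\ref{R2}).} Fix $t$ and $U\otimes V\in\cR$. Set $\Gamma(\cdot):=\tr_\cA\Psi(\cdot)\Psi^*$ and
\[
 \alpha(X):=\sigma_t[X,P_V],\qquad \nu(Y):=\Gamma(P_U\otimes Y)/\sigma_t[P_U,P_V],\]
with $\nu:=0$ if the denominator vanishes. Then $|\alpha(X)|\le\|X\|$ and $\|\nu(Y)\|_1\le\|Y\|$.

We apply Pinsker's inequality to the mutual information of $Z_i$ with $\cB R_i'$, given $M^t$ and this rectangle. It shows that for each state $X$ of the ensemble, the Choi operators of $\Gamma(X\otimes\cdot)$ and $\alpha(X)\nu(\cdot)$ have expected trace distance at most $c\sqrt\eta$. Since the ensemble spans $\cL(U)$, we obtain
\[
 \bbE\|\Gamma(X\otimes Y)-\alpha(X)\nu(Y)\|_1\le c\sqrt\eta
\]
for all $X,Y$ of norm at most one. As $\sigma_t[X,Y]=\tr\,\Gamma(X\otimes Y)$, it follows that
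\begin{align}
 \bbE\big\|\sigma_t[X',Y']\,\Gamma(X\otimes Y)-\sigma_t[X,Y']\,\Gamma(X'\otimes Y)\big\|_1\le c\sqrt\eta.\label{swap}
\end{align}
Indeed, both terms are close to $\alpha(X)\alpha(X')\,\tr(\nu(Y'))\,\nu(Y)$. The same estimate holds with the parties exchanged.

Taking the trace in (\ref{swap}) gives (\ref{R1}). If $B$ is active at turn $t+1$, his message is the outcome of a POVM $\{Q_n\}$ on $\cB$, and
\[
 \tr\,Q_n\Gamma(X\otimes Y)=\mu(n|m)\,\sigma_{t+1}[X,Y].
\]
Measurements contract the trace norm, so (\ref{swap}) gives the second case of (\ref{R2}). The first case is symmetric.

\emph{Relation (\ref{R3}).} We write $\approx$ for equality up to expected error $c\eta^{1/4}$. All factors below have norm at most one. Let $n_0:=\|\Psi xy\|$ and $n_\pm:=\|\Psi u^\pm y\|$.

Use (\ref{swap}) on either of the first two rectangles in (\ref{three}), with $X,X',Y'$ the projections onto $u^\pm,x,y$. It says that the vectors $n_0\Psi(u^\pm\otimes\phi_V)$ and $n_\pm\Psi(x\otimes\phi_V)$ have marginals on $\cB R_i'$ at expected trace distance at most $c\sqrt\eta$. By (F2), there are unitaries $O_\pm$ on $\cA$, depending on $m$, such that
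\[
 n_0\Psi u^\pm v^\pm\approx n_\pm O_\pm\Psi xv^\pm,\qquad n_0\Psi u^\pm y\approx n_\pm O_\pm\Psi xy .
\]
With $O:=n_+n_-O_+^*O_-$, inner products give
\[
 n_0^2\langle u^+v^+|\sigma_t|u^-v^-\rangle\approx\langle\Psi xv^+,O\Psi xv^-\rangle,\qquad
 n_0^2\langle u^+y|\sigma_t|u^-y\rangle\approx\langle\Psi xy,O\Psi xy\rangle .
\]
On the third rectangle, we use (\ref{swap}) with the parties exchanged and take the trace against $O$. This yields
\[
 n_0^2\langle\Psi xv^+,O\Psi xv^-\rangle\approx\langle xv^+|\sigma_t|xv^-\rangle\,\langle\Psi xy,O\Psi xy\rangle .
\]
Combining the last three estimates,
\[
 n_0^2\,\langle xv^+|\sigma_t|xv^-\rangle\,\langle u^+y|\sigma_t|u^-y\rangle\approx n_0^4\,\langle u^+v^+|\sigma_t|u^-v^-\rangle\approx0 .
\]
The last step holds by (\ref{diag}), since $\tau_t$ has no matrix elements between distinct members of $\cX$. As $n_0^2=\langle xy|\sigma_t|xy\rangle$, this is (\ref{R3}).
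\end{proof}

\section{Interactive State Merging for Product Bases}\label{sect:bases}
The following theorem decides whether a complete product basis can be merged at zero cost.

\begin{theorem}\label{th:bases}
Let $\cX$ consist of the states of an orthonormal product basis of $\hr_A\otimes\hr_B$.
\begin{enumerate}
\item For each $r\ge1$, $C^{AV}_{m,r}(\cX)=0$ if and only if $\cX$ is $r$-identifiable.
\item $C^{AV}_{m,\leftrightarrow}(\cX)=0$ if and only if $\cX$ is $r$-identifiable for some $r$.
\end{enumerate}
\end{theorem}
In particular, the AVQS generated by the nine product states of \cite{bennett} consumes entanglement at a positive rate, even with unrestricted interaction. The first assertion follows from Proposition~\ref{prop} by compactness. For the second, we need a reduction whose loss does not grow with $r$.

\begin{proof}[Proof of Theorem \ref{th:bases}]
Only the necessity of identifiability remains to be shown. Here $\bar\rho$ is maximally mixed, so the whole space is a rectangle.

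\emph{First assertion.} Apply Proposition~\ref{prop} with $\eta\to0$. Along a subsequence, the laws of $(\tau_0,\dots,\tau_{r+1})$ converge weakly. The limit is a martingale for its natural filtration, starts at $\bar\rho$, and ends in $\cX$. By (\ref{R2}) with $X'=\eins$ and $Y'=\eins$, it almost surely has the form $\tau_t=\alpha_t\otimes\beta_t$, where only the factor of the active party changes at each turn.

Put $\cK_{r+1}:=\cX$. If $A$ is active at turn $t$, define the set of product states
\[
 \cK_{t-1}:=\big\{\alpha\otimes\beta:\ \alpha\in\conv\{\alpha':\alpha'\otimes\beta\in\cK_t\}\big\},
\]
and symmetrically if $B$ is active. These sets are compact by Carath\'eodory's theorem. Backward induction with the martingale property shows that $\tau_t\in\cK_t$ almost surely. Hence $\bar\rho\in\cK_0$.

Unfolding the convex combinations gives a finite tree of positive product operators with root $\eins$. Each node is the sum of its children, which differ from it only in the active party's factor. Each leaf is a multiple of some $\psi_s$. A splitting $E=\sum_nE_n$ of a local factor is implemented by the Kraus operators $E_n^{1/2}E^{-1/2}$ on the support of $E$. The tree is therefore an error-free LOCC measurement. Its last step is performed by $B$ and need not be announced.

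\emph{Second assertion.} Suppose that $\alpha\otimes\eins$ is diagonal in the basis for some non-scalar Hermitian $\alpha$. Then $A$ can measure the eigenspaces of $\alpha$ without disturbing any basis state. This splits $\cX$ into product bases of smaller spaces, and the same applies to $B$. If repeated splitting ends in single states, $\cX$ is identifiable. Otherwise we reach a subset with at least two elements which cannot be split. Passing to a subset does not increase the cost. We may thus assume that $\cX$ itself cannot be split, and we must show that its cost is positive.

Write the basis vectors as $a_sb_s$. Choose $\delta\in(0,1)$ so small that $\langle b_s|\beta|b_{s'}\rangle\ne0$ whenever $\langle b_s|b_{s'}\rangle\neq0$ and $\|\beta-\pi_{\hr_B}\|_1\le\delta$, and likewise on $A$'s side. If $\alpha\otimes\beta$ is a diagonal product state with such a $\beta$, then $\alpha\otimes\eins$ is diagonal. So $\alpha$ is scalar, and then so is $\beta$. We have shown:
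\begin{itemize}
\item[($*$)] A product state in $\conv(\cX)$ with one marginal within $\delta$ of the maximally mixed state equals $\bar\rho$.
\end{itemize}

Assume that the cost is zero. Use the input and the variables $Z_i,W_i$ of Section~\ref{sect:reduction}, with the whole space as the only rectangle. Let $\sum_A$ and $\sum_B$ denote sums over the turns of the respective party. For independent variables $Z,W$, jointly distributed with a transcript $M$, define
\[
 \Sigma(Z,W):=\sum\nolimits_A I(M_t;W|ZM^{t-1})+\sum\nolimits_B I(M_t;Z|WM^{t-1}).
\]
Telescoping $I(Z;W|M^t)$ over $t$ gives
\begin{align}
 \Sigma(Z,W)=I(Z;W|M)+\sum\nolimits_A I(M_t;W|M^{t-1})+\sum\nolimits_B I(M_t;Z|M^{t-1}).\label{sigma}
\end{align}
For $(Z^l,W^l)$, the first term is at most $\Lambda_l$ by (\ref{info}). Each term of the two sums is at most $E_{t-1}-E_t$, evaluated with unmeasured references. Lemma~\ref{lem:budget} thus gives $\Sigma(Z^l,W^l)\le2\Lambda_l$.

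Let $\Sigma_i$ be $\Sigma(Z_i,W_i)$ with all terms conditioned on $(Z^{<i},W^{>i})$, and put
\[
 J_t:=\sum_iI(W_i;Z^{>i}|Z^{\le i}W^{>i}M^t)=\sum_jI(W^{<j};Z_j|Z^{<j}W^{\ge j}M^t).
\]
Both expressions equal $\sum_{i<j}I(W_i;Z_j|Z^{<j}W^{>i}M^t)$. At a turn of $A$, the chain rule and the first expression give
\[
 I(M_t;W^l|Z^lM^{t-1})=\sum_iI(M_t;W_i|Z^{\le i}W^{>i}M^{t-1})+J_t-J_{t-1}.
\]
The second expression gives the corresponding identity at a turn of $B$. Since $J_0=0$ and $J_t\ge0$, summation shows $\sum_i\Sigma_i\le2\Lambda_l$.

For any $\eta>0$, we can therefore fix a protocol, a position $i$ and a value of $(Z^{<i},W^{>i})$ such that $\Sigma(Z_i,W_i)$ and the error probability at position $i$ are at most $\eta$. Let $\sigma_t$ be the POVM element of $M^t$ on position $i$, normalized to trace one. As before, it is a martingale satisfying (\ref{diag}).

Let $T$ be the first turn with $\|\sigma_T-\bar\rho\|_1>\delta$, or the last turn if there is none. As $\|\psi_s-\bar\rho\|_1\ge1$, the threshold is crossed with probability $1-O(\sqrt\eta)$. Replacing the messages after $T$ by blanks does not increase $\Sigma(Z_i,W_i)$, by its definition.

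The posterior distribution of $(Z_i,W_i)$ is the outcome distribution of a fixed informationally complete product measurement on $\sigma_t$. We apply (\ref{sigma}) to the stopped transcript and use Pinsker's inequality. It follows that $\sigma_T$ is at expected distance $O(\sqrt\eta)$ from the product of its marginals, and that the passive party's marginal changes by $O(\sqrt\eta)$ in expectation at turn $T$. By (\ref{diag}) at the last turn and optional stopping, $\sigma_T$ is also at expected distance $O(\sqrt\eta)$ from $\conv(\cX)$. None of the implied constants depends on the number of turns.

Both marginals of $\sigma_{T-1}$ are within $\delta$ of the maximally mixed state. Letting $\eta\to0$, compactness gives a state which satisfies the hypotheses of ($*$) but has distance at least $\delta$ from $\bar\rho$. This is a contradiction.
\end{proof}

\begin{example}
For each $r\ge2$ and $R>0$, there is a product basis $\cX$ with $C^{AV}_{m,r}(\cX)=0$ and $C^{AV}_{m,r-1}(\cX)>R$.
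\end{example}
Let $H$ be the Hadamard matrix, and consider the orthonormal vectors
\[
 |x_1\rangle\otimes H^{x_1}|x_2\rangle\otimes\dots\otimes H^{x_{r-1}}|x_r\rangle\qquad(x\in\{0,1\}^r),
\]
where qubit $j$ belongs to the party active at turn $j$. Measuring the qubits in order identifies $x$ with $r$ messages. Suppose that this were possible with an empty first message. The POVM element of each partial transcript would be a sum of multiples of basis projections, say $\sum_xh(x)\psi_x$.

If $x_n$ is the last coordinate on which $h$ depends, this operator acts trivially on all qubits beyond $n$ and nontrivially on qubit $n$. For $n\ge2$, it also acts nontrivially on qubit $n-1$. Indeed, for suitable $x_1,\dots,x_{n-2}$, the two values of $x_{n-1}$ leave operators on qubit $n$ which are diagonal in conjugate bases and not both scalar, hence different.

We claim that after turn $j$, the function $h$ depends only on $x_1,\dots,x_{j-2}$. This holds for $j=1$. If it holds for $j-1$, the operator after turn $j$ is still trivial on the passive party's qubits $j-1,j+1,\dots$, which forces $n\le j-2$. After turn $r+1$, the bit $x_r$ is thus undetermined. By Theorem~\ref{th:bases}, the cost with $r-1$ messages is positive. Regarding $n$ outputs as one multiplies all costs by $n$, which makes the gap as large as desired.

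\section{An AVQS Requiring Unbounded Interaction}\label{sect:main}
For product sources which do not span the whole space, the second assertion of Theorem~\ref{th:bases} fails.

\begin{theorem}\label{th:main}
There are a product source $\cX$ of $75$ states on $\mathbb C^9\otimes\mathbb C^9$ and a constant $c_0<\infty$ such that
\[
 2^{-c_0r}\le C^{AV}_{m,r}(\cX)\le21\cdot2^{-r/3}\qquad(r\ge1).
\]
Moreover, $C^{AV}_{m,\leftrightarrow}(\cX)=0$, and this is achieved without shared entanglement, using $O(\log l)$ messages at blocklength $l$.
\end{theorem}

Index the standard basis of $\mathbb C^9$ by $\mathbb Z_3\times\mathbb Z_3$. We call $A$'s indices \emph{rows} and $B$'s indices \emph{columns}. The indices with first coordinate $j$ form \emph{block} $j$, and $e_j:=(j,j)$ is the \emph{free} index of that block. Divide the cells $((j,a),(k,b))$ of the $9\times9$ grid into the following disjoint tiles.
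\begin{itemize}
\item For each $j,k$, the two cells with $a\neq k$ and $b=j$ form a domino within one column.
\item For each $j,k$, the two cells with $a=k$ and $b\neq j$ form a domino within one row.
\item For each $i$, the four cells with $a=b=i$ and $j,k\neq i$ form square $i$.
\item Each of the remaining $33$ cells is a tile by itself.
\end{itemize}
A single cell contributes its basis vector to $\cX$. A domino contributes the normalized sum and difference of its two basis vectors. Square $i$ contributes only the two states $u_i^+v_i^+$ and $u_i^-v_i^-$, where
\[
 u_i^\pm\propto|i+2,i\rangle\pm\sqrt{\kappa_i}\,|i+1,i\rangle,\qquad
 v_i^\pm\propto|i+2,i\rangle\pm\sqrt{\kappa_i'}\,|i+1,i\rangle,
\]
with $(\kappa_0,\kappa_1,\kappa_2)=(1,\frac12,1)$ and $(\kappa_0',\kappa_1',\kappa_2')=(\frac12,1,1)$. For each $i$, one of $\kappa_i,\kappa_i'$ equals one. We thus have $33+36+6=75$ mutually orthogonal product states.

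For $f,g\in\mathbb R^3$, define the linear forms
\[
 \xi_i(f):=f_{i+2}-\kappa_if_{i+1},\qquad \zeta_i(g):=g_{i+2}-\kappa_i'g_{i+1}.
\]
If $P_j$ projects onto block $j$, then $\langle u_i^+|\sum_jf_jP_j|u_i^-\rangle=\xi_i(f)/(1+\kappa_i)$, and likewise for $v_i^\pm$ and $\zeta_i$. Local filters which multiply the blocks by $\sqrt{f_j}$ and $\sqrt{g_k}$ therefore keep the source vectors orthogonal exactly when
\begin{align}
 \xi_i(f)\,\zeta_i(g)=0\qquad(i\in\mathbb Z_3).\label{orth}
\end{align}
Since $\prod_i\kappa_i=\prod_i\kappa_i'=\frac12$, the three forms of a party vanish simultaneously only at zero. Each party thus always prevents the other from separating two of its blocks. The protocol below moves this obstruction around a cycle.

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Achievability.} A \emph{test of block $j$} is the local measurement with Kraus operators $P_j/\sqrt2$ (click) and $\eins-P_j+P_j/\sqrt2$ (silence). Initially $f=g=(1,1,1)$, and only $\xi_1$ and $\zeta_0$ are nonzero. The parties repeat the following tests until a click occurs.
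\[
\begin{array}{c|c|c|c|c}
\text{turn}&\text{party}&\text{tested block}&\text{weights after silence}&\text{that party's nonzero form}\\\hline
1&A&0&f=(1/2,\,1,\,1)&\xi_2\\
2&B&2&g=(1,\,1,\,1/2)&\zeta_1\\
3&A&1&f=(1/2,\,1/2,\,1)&\xi_0\\
4&B&0&g=(1/2,\,1,\,1/2)&\zeta_2\\
5&A&2&f=(1/2,\,1/2,\,1/2)&\xi_1\\
6&B&1&g=(1/2,\,1/2,\,1/2)&\zeta_0
\end{array}
\]
For every input, six silent turns have probability $1/4$ and restore the state. At each turn, the tested block $j$ is the index of the passive party's only nonzero form. After a click, the active party's weights are supported on $j$, so its own form with index $j$ vanishes. Hence (\ref{orth}) holds, and the surviving product vectors are orthogonal.

Suppose that $A$ obtains a click in block $j$. Then $B$ performs the projective measurement consisting of the three columns $(k,j)$ and their complement. Each surviving vector lies entirely within one outcome, because those occupying two columns have $b\neq j$ in both.
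\begin{itemize}
\item If the outcome is a single column, the remaining vectors are orthogonal on $A$'s side. She identifies the state and reports it.
\item Otherwise, each remaining vector occupies a single row. Now $A$ measures and reports the row, after which $B$ identifies the state.
\end{itemize}
A click of $B$ is handled symmetrically. In every case $B$ knows $s$ within three further messages, and he prepares $\psi_s$.

Run $n$ cycles on all $l$ outputs in parallel, followed by three more turns. For every $s^l$, the number of outputs without a click is binomial with parameters $l$ and $4^{-n}$. These outputs are undisturbed, and $A$ teleports them at the last turn. Reserving $\lceil l(4^{-n}+\delta)\rceil$ maximally entangled pairs of Schmidt rank nine gives vanishing error for any $\delta>0$, at a finite classical rate. Hence
\[
 C^{AV}_{m,6n+3}(\cX)\le4^{-n}\log9 .
\]
Together with monotonicity and $C^{AV}_{m,1}(\cX)\le\log9$, this gives the upper bound.

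For the last assertion, take $n=\lceil\log l\rceil$ and omit teleportation. Some output remains without a click with probability at most $1/l$. The numbers of tests on different outputs are independent, with mean at most $8$ and bounded variance. Aborting when their total would exceed $9l$ therefore adds vanishing error, and it leaves only $2^{O(l)}$ transcripts.

\emph{Converse: the rectangles.} Let $\Omega$ be the set of cells outside the squares. It contains every cell with a free row or a free column. The operator $75\bar\rho$ is the projection onto the cells of $\Omega$ plus the six states from the squares. Every product of a set of rows and a set of columns contained in $\Omega$ thus spans a rectangle.

For a free row $x$ and a free column $y$, the space $\mathrm{span}(u_i^\pm,x)\otimes\mathrm{span}(v_i^\pm,y)$, with equal signs, is a rectangle too. Indeed, its projection is the sum of the projections onto $u_i^\pm v_i^\pm$, $u_i^\pm y$, $xv_i^\pm$ and $xy$. Subtracting these from $75\bar\rho$ leaves a sum of product projections.

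Let $\cR$ consist of all these rectangles. Then (\ref{R3}) applies to each square with any free $x,y$. For a turn $t$, let $\Delta(\tau_{t-1},\tau_t)$ be the sum of the absolute differences between the two sides in the following finitely many relations:
\begin{itemize}
\item (\ref{R1}) for $\tau_{t-1}$, and (\ref{R2}), with projections onto single rows and columns of coordinate rectangles in $\Omega$,
\item (\ref{R3}) for both $\tau_{t-1}$ and $\tau_t$, with all squares and all free $x,y$.
\end{itemize}
The martingale of Proposition~\ref{prop} satisfies $\bbE\Delta\le c\eta^{1/4}$. Here and below, $c$ denotes absolute constants.

For $\tau\in\conv(\cX)$, write $\tau(x,y):=\langle xy|\tau|xy\rangle$. The two cells of a domino have equal weights, and $\tau$ has no matrix elements between different tiles. Define
\[
 L(\tau):=\max_{j,k}\ \min\{\tau(x,y):\ (x,y)\in\Omega,\ x\notin\text{block }j,\ y\notin\text{block }k\}.
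\]
This function is $1$-Lipschitz in trace norm and vanishes on $\cX$, while $L(\bar\rho)=1/75$. We show that its expectation can fall at most by half in one turn, up to a small error. By symmetry, we may assume that $A$ is active.

\emph{Converse: exact relations.} Let $\tau,\tau'\in\conv(\cX)$ satisfy $\Delta(\tau,\tau')=0$ and $L(\tau)>0$. Choose a free row $x_*$ and a free column $y_*$ outside the blocks which attain the maximum in $L(\tau)$. Put
\[
 f(x):=\tau(x,y_*),\qquad f'(x):=\tau'(x,y_*),\qquad g(y):=\tau(x_*,y)/\tau(x_*,y_*).
\]
Each of $f$ and $g$ is positive on at least two entire blocks. For $(x,y)\in\Omega$, the set $\{x,x_*\}\times\{y,y_*\}$ lies in $\Omega$. So (\ref{R1}) and (\ref{R2}) give
\[
 \tau(x,y)=f(x)g(y),\qquad\tau'(x,y)=f'(x)g(y)\qquad((x,y)\in\Omega).
\]
If $g$ is positive on block $k$, the domino in column $(k,j)$ forces $f(j,a)$ to be equal for the two values $a\neq k$. Two such values of $k$ force $f$ to be constant on block $j$. The same argument applies to $f'$, and the dominoes within rows give the same conclusion for $g$. We regard $f,f',g$ as vectors indexed by blocks. With $\med$ denoting the median of three numbers,
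\[
 L(\tau)=\med(f)\,\med(g),\qquad L(\tau')=\med(f')\,\med(g).
\]

Dominoes never join different blocks. The two rows of a square thus meet a free column in different tiles, and the same holds with rows and columns exchanged. Relation (\ref{R3}) at $x_*,y_*$ therefore gives $\xi_i(f)\zeta_i(g)=0$ for every $i$. If $f'\ne0$, we use $y_*$ and a free row where $f'$ is positive to obtain $\xi_i(f')\zeta_i(g)=0$. For $f'=0$ this is trivial.

Let $i$ maximize $|\zeta_i(g)|$, and let $k$ satisfy $g_k=\med(g)$. Since $g\ne0$, we have $\zeta_i(g)\neq0$. Hence $f_{i+2}=\kappa_if_{i+1}$ and $f'_{i+2}=\kappa_if'_{i+1}$, with $\frac12\le\kappa_i\le1$. The median of three numbers lies between any two of them. It follows that
\begin{align}
 L(\tau)\le\tau(e_{i+1},e_k),\qquad \tau'(e_{i+1},e_k)\le2L(\tau').\label{half}
\end{align}

\emph{Converse: approximate relations.} For arbitrary $\tau\in\conv(\cX)$, set $\bar g_k:=\sum_j\tau(e_j,e_k)$. In the exact situation above, $\bar g$ is a positive multiple of $g$. Let $\cK_{ik}$ be the set of $\tau$ for which $i$ maximizes $|\zeta_i(\bar g)|$ and $\bar g_k=\med(\bar g)$. These nine compact semialgebraic sets cover $\conv(\cX)$. On $\cK_{ik}\times\conv(\cX)$, define
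\[
 h_{ik}(\tau,\tau'):=L(\tau)\Big[\big(L(\tau)-\tau(e_{i+1},e_k)\big)_++\big(\tau'(e_{i+1},e_k)-2L(\tau')\big)_+\Big],
\]
where $(\cdot)_+$ is the positive part. By (\ref{half}), this continuous semialgebraic function vanishes wherever $\Delta$ does. By (F3), $h_{ik}\le c\Delta^\gamma$, with constants which we choose to serve all $i,k$ and both parties.

Now take the martingale of Proposition~\ref{prop}. Choose $(i,k)$ as a function of $\tau_{t-1}$ such that $\tau_{t-1}\in\cK_{ik}$. Jensen's inequality gives $\bbE\,h_{ik}(\tau_{t-1},\tau_t)\le c\eta^{\gamma/4}$. Put $\delta:=\eta^{\gamma/8}$. On the event $L(\tau_{t-1})\ge\delta$, we have
\[
 L(\tau_{t-1})\le2L(\tau_t)+\big[\tau_{t-1}(e_{i+1},e_k)-\tau_t(e_{i+1},e_k)\big]+h_{ik}(\tau_{t-1},\tau_t)/\delta .
\]
The bracket has conditional mean zero given $\tau_{t-1}$. Adding at most $\delta$ for the complementary event, we obtain
\[
 \bbE L(\tau_{t-1})\le2\,\bbE L(\tau_t)+c\eta^{\gamma/8}.
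\]
We iterate this over $t=1,\dots,r+1$. Since $L(\tau_{r+1})=0$ and $L(\tau_0)\ge1/75-2\sqrt\eta$, the result is
\[
 1/75\le c\,2^r\eta^{\gamma/8}\qquad\text{whenever}\qquad 2(r+2)\,C^{AV}_{m,r}(\cX)<\eta\le1 .
\]
Taking $c\ge1$, we conclude that
\[
 C^{AV}_{m,r}(\cX)\ge\frac{(75c\,2^r)^{-8/\gamma}}{2(r+2)},
\]
which is at least $2^{-c_0r}$ for a suitable constant $c_0$.
\end{proof}

The theorem also has a single-copy consequence. The 75 states can be discriminated without error by an LOCC protocol with a finite expected number of messages. No protocol with a bounded number of messages does so, since it would make some $C^{AV}_{m,r}(\cX)$ vanish.

Because of the use of (F3), the constant $c_0$ is not explicit. We leave open its optimal value, and whether the first assertion of Theorem~\ref{th:bases} extends to all product sources.

\begin{thebibliography}{99}
\bibitem{how} M. Horodecki, J. Oppenheim, and A. Winter, ``Quantum state merging and negative information,'' \emph{Commun. Math. Phys.} 269, 107, 2007.
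\bibitem{bbj} I. Bjelakovi\'c, H. Boche, and G. Jan\ss en, ``Universal quantum state merging,'' \emph{J. Math. Phys.} 54, 032204, 2013.
\bibitem{bj} H. Boche and G. Jan\ss en, ``Resource cost results for entanglement distillation and state merging under source uncertainties,'' arXiv:1404.6891.
\bibitem{datta} N. Datta, ``Universal state merging for almost i.i.d. states,'' arXiv:2611.32065.
\bibitem{bl} B. Bergh and N. LaRacuente, ``Maximally universal quantum protocols,'' arXiv:2612.39635.
\bibitem{kw} Z. Baghali Khanian and A. Winter, ``A rate-distortion perspective on quantum state redistribution,'' arXiv:2112.11952.
\bibitem{bjlong} H. Boche and G. Jan\ss en, ``Resource cost results for one-way entanglement distillation and state merging of compound and arbitrarily varying quantum sources,'' arXiv:1401.6063.
\bibitem{ym} H. Yamasaki and M. Murao, ``Spread quantum information in one-shot quantum state merging,'' arXiv:1903.03619.
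\bibitem{wsm} E. Wakakuwa, A. Soeda, and M. Murao, ``Complexity of causal order structure in distributed quantum information processing: More rounds of classical communication reduce entanglement cost,'' \emph{Phys. Rev. Lett.} 122, 190502, 2019.
\bibitem{bennett} C. H. Bennett et al., ``Quantum nonlocality without entanglement,'' \emph{Phys. Rev. A} 59, 1070, 1999.
\bibitem{clmo} A. M. Childs, D. Leung, L. Man\v cinska, and M. Ozols, ``A framework for bounding nonlocality of state discrimination,'' \emph{Commun. Math. Phys.} 323, 1121, 2013.
\bibitem{xd} Y. Xin and R. Duan, ``Local distinguishability of orthogonal $2\otimes3$ pure states,'' \emph{Phys. Rev. A} 77, 012315, 2008.
\bibitem{kkb} M. Kleinmann, H. Kampermann, and D. Bru\ss, ``Asymptotically perfect discrimination in the local-operation-and-classical-communication paradigm,'' \emph{Phys. Rev. A} 84, 042326, 2011.
\bibitem{ch} E. Chitambar and M.-H. Hsieh, ``Round complexity in the local transformations of quantum and classical states,'' \emph{Nat. Commun.} 8, 2086, 2017.
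\bibitem{chitambar} E. Chitambar, ``Local quantum transformations requiring infinite rounds of classical communication,'' \emph{Phys. Rev. Lett.} 107, 190502, 2011.
\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. Syst. Sci.} 68, 702, 2004.
\bibitem{jrs} R. Jain, J. Radhakrishnan, and P. Sen, ``A lower bound for the bounded round quantum communication complexity of set disjointness,'' \emph{Proc. FOCS}, 2003.
\bibitem{br} M. Braverman and A. Rao, ``Information equals amortized communication,'' \emph{IEEE Trans. Inf. Theory} 60, 6058, 2014.
\bibitem{bh} F. G. S. L. Brand\~ao and A. W. Harrow, ``Quantum de Finetti theorems under local measurements with applications,'' \emph{Proc. STOC}, 2013.
\bibitem{ah} R. J. Aumann and S. Hart, ``Bi-convexity and bi-martingales,'' \emph{Israel J. Math.} 54, 159, 1986.
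\bibitem{th} B. M. Terhal and P. Horodecki, ``Schmidt number for density matrices,'' \emph{Phys. Rev. A} 61, 040301, 2000.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\end{thebibliography}

\end{document}
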